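\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{\bf Support Identification for Sparse Online Regression\\ at the Optimal Sample Size}
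\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The active features of an $\ell_1$-regularized regression problem are those at which its dual certificate saturates. How quickly they can be found from a stream of samples depends on the margin $\delta$ by which the other features miss saturation. In this paper we show that for the LASSO with $n$ bounded features and a fixed regularization parameter, the sample complexity of exact identification is $\Theta(\delta^{-2}\log n)$. It does not depend on the number of active features, on the size of their coefficients, or on the covariance of the features, which is unknown and may be singular. The same upper bound holds for sparse logistic regression under a fourth moment condition. This rate is out of reach for the usual methods. Safe screening needs $\Theta(\delta^{-4}\log n)$ samples in high dimension. Under a hardness conjecture for sparse PCA, every polynomial-time algorithm needs $\delta^{-5/2+o(1)}$ samples, although the problem is convex.
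\end{abstract}

\section{Introduction}

\subsection{Background}

We observe independent samples from an unknown distribution $\Lambda$ on $\RR^n\times\RR$, and wish to know which features are used by the solutions of
\begin{equation}\label{eq:P}\tag{$P_\lambda$}
\min_{\beta\in\RR^n}\ \big\{P_\lambda(\beta)=F(\beta)+\lambda\norm{\beta}_1\big\},
\qquad F(\beta)=\EE_{(x,y)\sim\Lambda}\big[f_y(x^\top\beta)\big].
\end{equation}
Here $\lambda\in(0,1]$. Outside Section~\ref{sec:slr}, the loss is $f_y(z)=\frac12(y-z)^2$, so that \eqref{eq:P} is the LASSO. We make two assumptions.
\begin{enumerate}[label=\textbf{(H.\arabic*)},leftmargin=4em]
\item Almost surely, $\norm{x}_\infty\le1$ and $|y|\le1$.
\item We are given $R\ge1$ such that some minimizer $\beta^\star$ satisfies $\norm{\beta^\star}_1\le R$.
\end{enumerate}
The second is not a restriction: $R=1/\lambda$ is always valid, since $P_\lambda(0)\le1$. No model relating $y$ to $x$ is assumed.

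\paragraph{Certificate and margin}
The \emph{dual certificate} is $Z^\star=-\nabla F(\beta^\star)/\lambda\in\partial\norm{\beta^\star}_1$. It is the same for all minimizers, because $f_y$ is strictly convex. Writing $\Ii(Z)=\{j:|Z_j|=1\}$, we define the \emph{active set} and the \emph{margin} by
\[
\Ii^\star=\Ii(Z^\star),\qquad \delta=\min_{j\notin\Ii^\star}\big(1-|Z_j^\star|\big)>0,
\]
with $\delta=1$ if all features are active. The set $\Ii^\star$ contains the support of every minimizer, and the usual non-degeneracy condition says that $\Ii^\star=\supp(\beta^\star)$. To \emph{identify} is to output exactly $\Ii^\star$. We write $\kappa=|\Ii^\star|$.

\subsubsection{Identification by online algorithms and by screening}

Proximal stochastic gradient descent does not identify in general, and two remedies have been studied. The first is to modify the iteration. Dual averaging identifies \citep{lee2012,duchi2021}. Identification times of order $\delta^{-4}$ were obtained for dual averaging by \citet{sun2019} and for a variance-reduced method by \citet{dai2023}. Both bounds assume strong convexity.

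The second remedy is screening \citep{ghaoui2010,ndiaye2017}. Our starting point is the work of \citet{liang2021}, who build an online certificate and an online duality gap, and use them to enforce identification without strong convexity. Their rule is safe for a weighted empirical problem. They show that the certificate of that problem approaches $Z^\star$ at the rate $t^{-1/4}$ after $t$ equally weighted samples, with a constant that depends on $n$. This again corresponds to $\delta^{-4}$ samples. Identification by empirical minimizers is studied in \citet{fadili2018} and \citet{qin2025}.

Estimating a single mean to accuracy $\delta$ takes only $\delta^{-2}$ samples. That exponent is easy to obtain for \eqref{eq:P} if the constant may depend on the dimension and on the conditioning, since one can then estimate $\beta^\star$ and plug it in. Screening, however, is meant for problems with many strongly correlated features, where $\beta^\star$ cannot be estimated well. We ask how many samples identification itself requires.

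\subsection{Our contributions}

\begin{enumerate}[label={\rm(\roman*)}]
\item We identify $\Ii^\star$ with probability $1-\alpha$ from
\[
O\Big(\frac{R^2\log(8n/\alpha)}{\lambda^2\delta^2}\Big)
\]
samples, for every distribution satisfying (H.1)--(H.2) and without knowing $\delta$ (Theorem~\ref{thm:main}). This is optimal up to a factor $O(R^2)$ (Proposition~\ref{prop:lower}). The sample size may be far smaller than $\kappa$. From this sample size on, the whole certificate is estimated at the rate $\sqrt{\log n/t}$. Theorem~\ref{thm:slr} extends the upper bound to the logistic loss.

\item Safe screening cannot achieve this. Its sample complexity is $\Theta(\delta^{-4}\log n)$ when $n\ge\delta^{-8}$, even on non-degenerate problems (Proposition~\ref{prop:safe}).

\item Our procedure uses an exhaustive search, and this appears to be unavoidable. A polynomial-time algorithm that identifies from $\delta^{-5/2+\rho}\,\mathrm{polylog}(n)$ samples, for some $\rho>0$, would break the conjectured barrier for negative-spike sparse PCA (Theorem~\ref{thm:hard}).
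\end{enumerate}

\begin{remark}
Classical support recovery concerns the coefficients of a well-specified linear model. For the LASSO it takes on the order of $\kappa\log n$ samples, under incoherence and a lower bound on the non-zero coefficients \citep{wainwright2009}. Our target is the active set of \eqref{eq:P}, as in the literature on screening.

Several of our ingredients are borrowed. Estimation by a family of tests follows \citet{birge1983}. The tests weight residuals so as to balance the features, as in \citet{athey2018} and \citet{bradic2019}. The weights are built from predictable vectors, as in the online debiasing of \citet{deshpande2019}, and we generate them by exponential weights \citep{freund1997}. We also use Maurey's sampling argument \citep{pisier1981}, and a perceptron argument \citep{novikoff1962} as a compression scheme \citep{littlestone1986}. The new step is a dichotomy: either the intersection of two candidate active sets has a short description, or the two candidates are correspondingly easy to tell apart.
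\end{remark}

\paragraph{Paper organization}
Section~\ref{sec:safe} determines what safe screening can do. The identification procedure and its guarantees are in Section~\ref{sec:ident}, and the statistical and computational lower bounds are in Section~\ref{sec:lower}. All proofs are in the appendix.

\section{Safe screening for the expected loss}\label{sec:safe}

Fix $\alpha\in(0,1)$ and split $2t$ samples into a first half $(x_i',y_i')_{i\le t}$ and a second half $(x_i,y_i)_{i\le t}$. Define
\[
\Sigma'=\frac1t\sum_{i=1}^t x_i'x_i'^\top,\qquad
\Sigma=\frac1t\sum_{i=1}^t x_ix_i^\top,\qquad
\ell=\log\frac{8n}{\alpha},\qquad s=16R\sqrt{\frac{\ell}{t}} .
\]
We write $\norm{u}_\Sigma^2=u^\top\Sigma u$, and $e_j$ for the $j$th basis vector. The natural requirement on a candidate pair $(\beta,Z)$ is approximate empirical optimality:
\begin{equation}\label{C1}\tag{C.1}
\norm{\beta}_1\le R,\qquad Z\in\partial\norm{\beta}_1,\qquad
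\Big\|\frac1t\sum_{i=1}^t(y_i-x_i^\top\beta)x_i-\lambda Z\Big\|_\infty\le\frac s4 .
\end{equation}
The pair $(\beta^\star,Z^\star)$ satisfies \eqref{C1} with probability at least $1-\alpha$, see Lemma~\ref{lem:truth}. The next lemma is the usual gap-safe estimate, in the form we need.

\begin{lemma}[Safe radius]\label{lem:coarse}
Let $(\beta,Z)$ and $(\beta',Z')$ satisfy \eqref{C1}, and put $d=\beta-\beta'$ and $h=\lambda(Z-Z')$. Then $d_jh_j\ge0$ for all $j$, $\norm{\Sigma d+h}_\infty\le s/2$, $\norm{d}_\Sigma^2\le Rs$, and
\begin{equation}\label{eq:coarse}
h^\top u\le\tfrac s2\norm{u}_1+\sqrt{Rs}\,\norm{u}_\Sigma\qquad\text{for all }u\in\RR^n .
\end{equation}
\end{lemma}

Call a rule \emph{$\alpha$-safe} if, for every $\Lambda$ satisfying (H.1), the probability that it discards a feature in the support of a minimizer is at most $\alpha$. For $R=1/\lambda$, the empirical LASSO solution and its certificate $Z^\circ$ satisfy \eqref{C1}. Taking $u=\pm e_j$ in \eqref{eq:coarse} shows that it is $\alpha$-safe to discard $j$ when
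\[
|Z_j^\circ|<1-\big(s/2+\sqrt{Rs}\big)/\lambda .
\]
For fixed $\lambda$ and $\alpha$, this rule identifies in polynomial time from $O(\delta^{-4}\log n)$ samples. No safe rule does better.

\begin{proposition}[The price of safety]\label{prop:safe}
Let $\lambda\le1/12$, $\delta\le1/4$ and $n\ge\delta^{-8}$. There is a distribution satisfying {\rm(H.1)}, with a unique non-degenerate minimizer, a single inactive feature and margin $\delta$, for which the following holds. Given at most $(\log n)/(24\delta^4)$ samples, every $\alpha$-safe rule discards the inactive feature with probability at most $\alpha+1/10$.
\end{proposition}

In the proof, the inactive feature becomes active under alternatives in which other features have margin $4\delta^2$. A safe rule must guard against these alternatives. An identification procedure may be wrong about them at this sample size, since their margin is much smaller than $\delta$. A similar gap between estimation and confidence statements appears in \citet{cai2017}.

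\section{Identification at the optimal sample size}\label{sec:ident}

We proceed in three steps.
\begin{enumerate}
\item Section~\ref{sec:tests} constructs online tests that compare two candidates without the square root in \eqref{eq:coarse}.
\item Section~\ref{sec:codes} sorts these tests by description length, so that the true solution passes all of them at once.
\item Section~\ref{sec:procedure} states the procedure and the main theorem.
\end{enumerate}

\subsection{Online balancing tests}\label{sec:tests}

A \emph{test} is a pair $(A,a)$ with $A\subseteq\{1,\dots,n\}$, $a\in\RR^n$ and $\norm{a}_1\le4R$. Let $\Vv_A=\{0\}\cup\{\pm2Re_j:j\in A\}$. The test makes one pass over the second half of the sample. At step $i$ it forms the probability vector
\begin{equation}\label{eq:hedge}
p_i(w)\ \propto\ \exp\Big(-\frac1{16R^2}\sum_{r<i}z_r\,x_r^\top w\Big),\qquad w\in\Vv_A,
\end{equation}
and sets
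\[
w_i=\sum_{w\in\Vv_A}p_i(w)\,w,\qquad v_i=a+w_i,\qquad z_i=x_i^\top v_i .
\]
Thus $w_i$ uses the features in $A$ to cancel as much of $x_i^\top a$ as it can. Put
\[
V_{A,a}=\sum_{i=1}^t z_i^2,\qquad
T_{A,a}(\beta,Z)=\sum_{i=1}^t\Big((y_i-x_i^\top\beta)z_i-\lambda Z^\top v_i\Big).
\]

\begin{definition}
The pair $(\beta,Z)$ \emph{passes the test $(A,a)$ at level $k\ge1$} if
\begin{equation}\label{eq:pass}
|T_{A,a}(\beta,Z)|\le\tfrac18V_{A,a}+96R^2k\ell .
\end{equation}
\end{definition}

For two certificates $Z$ and $Z'$, define the sets of agreement and disagreement
\begin{equation}\label{eq:AJ}
A=\{j:Z_j=Z_j'\in\{\pm1\}\},\qquad J=\big(\Ii(Z)\cup\Ii(Z')\big)\setminus A .
\end{equation}
The certificates agree exactly on $A$. The test can therefore use these coordinates at no cost, and this removes them from the comparison. Below, $d_J$ denotes $d$ with its entries outside $J$ set to zero.

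\begin{lemma}[Comparison]\label{lem:compare}
Let $(\beta,Z)$, $(\beta',Z')$, $d$ and $h$ be as in Lemma~\ref{lem:coarse}, and let $A,J$ be as in \eqref{eq:AJ}. If both pairs pass the test $(A,a)$ at level $k$, then
\begin{equation}\label{eq:compare}
h^\top a\le\tfrac12\norm{d_J-a}_\Sigma^2+ks^2 .
\end{equation}
\end{lemma}

\subsection{Tests with short descriptions}\label{sec:codes}

The set $A$ in Lemma~\ref{lem:compare} can be any subset of $\Ii^\star$, and a union bound over all subsets would cost a factor $\kappa$. We use only subsets that are cut out by sparse vectors. Let
\[
\Ll_k=\{u\in s\mathbb{Z}^n:\norm{u}_1\le ks\}.
\]
For $I\subseteq\{1,\dots,n\}$ and an integer $1\le k\le4R/s$, let $\Tt_k(I)$ be the set of tests $(A,a)$ such that
\begin{equation}\label{eq:family}
a\in\Ll_k\qquad\text{and}\qquad A=\{j\in I:|(\Sigma'u)_j|\le s\}\ \text{ for some }u\in\Ll_k .
\end{equation}
Every element of $\Ll_k$ is a sum of $k$ vectors from $\{0,\pm se_1,\dots,\pm se_n\}$. Hence $|\Tt_k(I)|\le(2n+1)^{2k}\le e^{2k\ell}$, whatever the size of $I$.

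\begin{lemma}[The solution passes]\label{lem:truth}
With probability at least $1-\alpha/2$, the following statements all hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every entry of $\Sigma-\Sigma'$ is at most $s/(4R)$ in absolute value.
\item The pair $(\beta^\star,Z^\star)$ satisfies \eqref{C1}.
\item For every $1\le k\le4R/s$, it passes every test in $\Tt_k(\Ii^\star)$ at level $k$.
\end{enumerate}
\end{lemma}

\subsection{Identification procedure}\label{sec:procedure}

\begin{algo}\label{algo}
Given $2t$ samples and $\lambda,R,\alpha$, call a pair $(\beta,Z)$ \emph{admissible} if it satisfies \eqref{C1} and the following two conditions.
\begin{enumerate}[leftmargin=4em]
\item[(C.2)] For every $j$, either $|Z_j|=1$ or $|Z_j|\le1-21s/\lambda$.
\item[(C.3)] For every $1\le k\le4R/s$, it passes every test in $\Tt_k(\Ii(Z))$ at level $k$.
\end{enumerate}
Return an admissible pair $(\hat\beta,\hat Z)$, or $(0,0)$ if there is none.
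\end{algo}

\begin{theorem}[Optimal identification]\label{thm:main}
Assume {\rm(H.1)--(H.2)} and
\[
t\ \ge\ \Big(\frac{336R}{\lambda\delta}\Big)^2\log\frac{8n}{\alpha}.
\]
Then, with probability at least $1-\alpha$, an admissible pair exists and every admissible pair $(\hat\beta,\hat Z)$ satisfies
\[
\Ii(\hat Z)=\Ii^\star,\qquad \hat Z_{\Ii^\star}=Z^\star_{\Ii^\star},\qquad
\norm{\hat Z-Z^\star}_\infty\le\frac{24R}{\lambda}\sqrt{\frac{\log(8n/\alpha)}{t}} .
\]
\end{theorem}

Since Algorithm~\ref{algo} does not use $\delta$, it can be run along a stream. After $2^{i+1}$ samples, for $i=1,2,\dots$, apply it with $\alpha/(2i^2)$ in place of $\alpha$. Let $\hat\Ii_T$ be the most recent set $\Ii(\hat Z)$ available after $T$ samples.

\begin{corollary}[Finite activity identification]\label{cor:stream}
There is a universal constant $C$ such that, with probability at least $1-\alpha$, we have $\hat\Ii_T=\Ii^\star$ for all
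\[
T\ \ge\ \frac{CR^2}{\lambda^2\delta^2}\Big(\log\frac{8n}{\alpha}+\log\log\frac{4R}{\lambda\delta}\Big).
\]
Almost surely, $\hat\Ii_T=\Ii^\star$ for all large $T$.
\end{corollary}

\begin{remark}[Computational cost]
Algorithm~\ref{algo} stores the sample. Once $\Ii(Z)$ and the signs on it are fixed, (C.1)--(C.3) are a system of $(2n)^{O(R/s)}$ linear inequalities in $(\beta,Z)$. The algorithm is therefore a finite search over linear programs. It does not run in polynomial time, and Section~\ref{sec:hard} explains why.
\end{remark}

\subsection{Sparse logistic regression}\label{sec:slr}

Now let $f_y(z)=\log(1+e^{-yz})$ with $y\in\{\pm1\}$. We add a moment assumption, which places no bound on the eigenvalues of the covariance.
\begin{enumerate}[leftmargin=4em]
\item[\textbf{(H.3)}] For a given $\nu$ and all $u\in\RR^n$, $\EE(x^\top u)^4\le\nu\big(\EE(x^\top u)^2\big)^2$.
\end{enumerate}

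\begin{theorem}\label{thm:slr}
For the logistic loss, assume {\rm(H.1)--(H.3)}. There are a constant $C=C(R,\nu)$ and a variant of Algorithm~\ref{algo} with the following property. If $t\ge C\ell/(\lambda\delta)^2$, then with probability at least $1-\alpha$ its output satisfies $\Ii(\hat Z)=\Ii^\star$ and $\norm{\hat Z-Z^\star}_\infty\le C\lambda^{-1}\sqrt{\ell/t}$.
\end{theorem}

The constant in our proof is exponential in $R$, because of the curvature of the logistic loss.

\section{Lower bounds}\label{sec:lower}

\subsection{Statistical optimality}

\begin{proposition}\label{prop:lower}
Let $\lambda\le1/4$, $\delta\le1/2$, $\alpha\le1/8$ and $n\ge4$. Suppose that a procedure identifies from $T$ samples, with probability at least $1-\alpha$, for every distribution satisfying {\rm(H.1)--(H.2)} with $R=1$ and margin at least $\delta$. Then $T\ge\log(n/\alpha)/(60\lambda^2\delta^2)$.
\end{proposition}

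The distributions in the proof have $\kappa=1$. So for fixed $R$, an arbitrary active set under an arbitrary design is no harder to find than a single active feature.

\subsection{Polynomial-time algorithms}\label{sec:hard}

\begin{conjecture}[Negative-spike sparse PCA]\label{conj}
Fix $\gamma\in(0,1/4]$. For $k\to\infty$, let $N=k^2$, $M=\lceil k^{2-\gamma}\rceil$ and $\tau=k^{2\gamma-1}$. Let $v\in\RR^N$ be uniform among the vectors with $k$ non-zero entries, each equal to $\pm k^{-1/2}$. Then no randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, between $M$ samples of $\Nn(0,\Id)$ and $M$ samples of $\Nn(0,\Id-(1-\tau)vv^\top)$.
\end{conjecture}

This is an instance of the conjectured barrier at $k^2$ samples, for which \citet{kelner2024} and \citet{buhai2024} give evidence from low-degree polynomials. As is usual in such reductions, we allow real arithmetic and Gaussian sampling.

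\begin{theorem}[A computational gap]\label{thm:hard}
Assume Conjecture~\ref{conj}, and let $C\ge1$ and $\rho\in(0,1/2]$. Then no randomized polynomial-time algorithm, given $\lambda$, $\delta_0$ and
\[
\big\lceil(C\lambda^{-1}\log n)^C\,\delta_0^{-5/2+\rho}\big\rceil
\]
samples, identifies with probability at least $2/3$ for every distribution satisfying {\rm(H.1)} with margin at least $\delta_0$.
\end{theorem}

This covers every online algorithm with polynomial cost per iteration, with or without screening. The hard instances are non-degenerate, and have $R=2$ and $1/\lambda=O(\log^2n)$. Theorem~\ref{thm:main} solves them with $\delta_0^{-2}\,\mathrm{polylog}(n)$ samples.

\section{Conclusion}

For the LASSO, the active set of the expected loss can be identified from $\Theta(\delta^{-2}\log n)$ samples, whatever the sparsity and the design. Discarding features safely is a strictly harder task, with exponent $4$ in place of $2$. Under Conjecture~\ref{conj}, the best exponent for polynomial-time identification lies in $[5/2,4]$, and we do not know its value. We also leave open the case of group norms, and whether (H.3) is needed for the logistic loss.

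\appendix
\section{Appendix}

\subsection{Preliminary}

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $\Vv$ be a finite set, let $c_1,\dots,c_t:\Vv\to[-1/\eta,1/\eta]$, and let $p_i(w)\propto\exp(-\eta\sum_{r<i}c_r(w))$. Then
\[
\sum_i\EE_{p_i}[c_i]-\min_{w\in\Vv}\sum_ic_i(w)\le\frac{\log|\Vv|}{\eta}+\eta\sum_i\EE_{p_i}[c_i^2].
\]
\end{lemma}
\begin{proof}
We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. So at step $i$ the logarithm of the total weight grows by at most $-\eta\EE_{p_i}[c_i]+\eta^2\EE_{p_i}[c_i^2]$. It starts at $\log|\Vv|$, and it ends above $-\eta\sum_ic_i(w)$ for every $w$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(Y_i)_{i\le t}$ be adapted to a filtration, with $|Y_i|\le1/(2\eta)$, and let $L>0$. With probability at least $1-2e^{-L}$,
\[
\Big|\sum_i(Y_i-\EE_{i-1}Y_i)\Big|\le\eta\sum_iY_i^2+L/\eta .
\]
\end{lemma}
\begin{proof}
We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Hence $\EE_{i-1}\exp(\pm\eta Y_i-\eta^2Y_i^2)\le\exp(\pm\eta\EE_{i-1}Y_i)$. Apply Markov's inequality to the two resulting supermartingales.
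\end{proof}

We also use the following fact \citep{davidson2001}. For $m\ge p$, all singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+r$ of $\sqrt m$, with probability at least $1-2e^{-r^2/2}$.

\subsection{Proofs of Section \ref{sec:safe}}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Monotonicity of $\partial|\cdot|$ gives $d_jh_j\ge0$. Subtracting the two instances of \eqref{C1} gives $\norm{\Sigma d+h}_\infty\le s/2$. Since $\norm{d}_1\le2R$,
\[
\norm{d}_\Sigma^2\le d^\top(\Sigma d+h)\le Rs .
\]
Finally $h^\top u=(\Sigma d+h)^\top u-d^\top\Sigma u$, and \eqref{eq:coarse} follows from the H\"older and Cauchy--Schwarz inequalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:safe}]
Let $u,z,p_1,\dots,p_{n-2}$ be independent uniform signs, and take the $n$ features
\[
x_0=\frac u3,\qquad x_*=\frac{(1-\delta)u+z}{3},\qquad x_j=\frac{u+p_j-4\delta z}{3}\quad(1\le j\le n-2).
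\]
They lie in $[-1,1]$. They are linearly independent, so the minimizer of \eqref{eq:P} is unique and depends continuously on $\EE[xy]$. Let $k=\lfloor1/(6\delta^2)\rfloor\ge1/(12\delta^2)$ and $\varepsilon=1/(12k)+12\lambda\delta^2$, so that $\varepsilon\le1/(4k)\le3\delta^2$. The label $y\in\{\pm1\}$ has conditional mean
\[
m_0=(3\lambda+\tfrac14)u\quad\text{under }\Lambda_0,\qquad
m_S=m_0+\varepsilon\sum_{j\in S}p_j\quad\text{under }\Lambda_S,
\]
where $S$ ranges over the $k$-subsets of $\{1,\dots,n-2\}$. Note that $|m_0|\le1/2$ and $|m_S|\le3/4$.

\paragraph{The alternatives}
Put $\beta_*=\delta(1-9\lambda)>0$, $\beta_0=\frac12-(1-\delta)\beta_*>0$, $\beta_j=1/(4k)$ for $j\in S$, and $\beta_j=0$ otherwise. Then
\[
m_S-x^\top\beta=3\lambda u+3\lambda\delta z+12\lambda\delta^2\sum_{j\in S}p_j .
\]
The inner product of this residual with $x_0$, with $x_*$ and with $x_j$ for $j\in S$ is $\lambda$. With the other features it is $\lambda(1-4\delta^2)$. So $\beta$ is the minimizer under $\Lambda_S$, and it uses $x_*$.

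\paragraph{Indistinguishability}
We use the second moment method for sparse mixtures \citep[see][]{ingster2010}. The likelihood ratios $L_S=d\Lambda_S/d\Lambda_0$ satisfy
\[
\EE_{\Lambda_0}[L_SL_{S'}]=1+\frac{\varepsilon^2|S\cap S'|}{1-(3\lambda+1/4)^2}\le\exp\big(12\delta^4|S\cap S'|\big).
\]
Let $T\le(\log n)/(24\delta^4)$, and let $S,S'$ be independent and uniform. The moment generating function of the hypergeometric law is at most that of the binomial law \citep{hoeffding1963}. So the $\chi^2$-divergence of $\EE_S[\Lambda_S^{\otimes T}]$ from $\Lambda_0^{\otimes T}$ satisfies
\[
1+\chi^2\le\EE\exp\big(12T\delta^4|S\cap S'|\big)\le\exp\Big(\frac{k^2e^{12T\delta^4}}{n-2}\Big)\le e^{1/35},
\]
where we used $k^2\le\sqrt n/36$ and $e^{12T\delta^4}\le\sqrt n$. The total variation distance is therefore less than $0.09$.

\paragraph{Non-degeneracy}
Add $\zeta\sum_{j=1}^{n-2}x_j$ to $m_0$ and to every $m_S$. For small enough $\zeta>0$, the total variation distance stays below $0.1$, and the minimizer under every $\Lambda_S$ still uses $x_*$. Under $\Lambda_0$, the coefficients $\beta_0=3/4$, $\beta_*=0$ and $\beta_j=\zeta$ leave the residual $3\lambda u$. The certificate is then $1-\delta$ at $x_*$ and $1$ elsewhere, so $\Lambda_0$ has the stated properties. An $\alpha$-safe rule discards $x_*$ with probability at most $\alpha$ under every $\Lambda_S$, and hence with probability at most $\alpha+0.1$ under $\Lambda_0$.
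\end{proof}

\subsection{Proofs of Section \ref{sec:ident}}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $V=V_{A,a}$. The vectors $\beta$ and $\beta'$ are supported in $A\cup J$, so $d=d_A+d_J$. Also $h$ vanishes on $A$, so $h^\top v_i=h^\top a$. Subtracting $T_{A,a}(\beta,Z)$ from $T_{A,a}(\beta',Z')$ and using \eqref{eq:pass} gives
\begin{equation}\label{eq:diff}
\sum_iz_i\,x_i^\top d+t\,h^\top a\le\tfrac14V+192R^2k\ell .
\end{equation}
Apply Lemma~\ref{lem:hedge} with $c_i(w)=z_ix_i^\top w$ and $\eta=1/(16R^2)$. This is allowed because $|z_i|\le6R$, so that $|c_i(w)|\le2R|z_i|\le12R^2$. The vector $d_A$ lies in the convex hull of $\Vv_A$, and therefore
\[
\sum_iz_i\,x_i^\top d_A\ge\sum_iz_i\,x_i^\top w_i-\tfrac14V-16R^2\ell .
\]
Since $x_i^\top w_i=z_i-x_i^\top a$, it follows that
\[
\sum_iz_i\,x_i^\top d\ \ge\ \tfrac34V+\sum_iz_i\,x_i^\top(d_J-a)-16R^2\ell
\ \ge\ \tfrac14V-\tfrac t2\norm{d_J-a}_\Sigma^2-16R^2\ell .
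\]
Insert this in \eqref{eq:diff}. The terms in $V$ cancel, and $208R^2k\ell/t\le ks^2$ gives \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:truth}]
We have $|y-x^\top\beta^\star|\le2R$ and $\EE[(y-x^\top\beta^\star)x]=\lambda Z^\star$. By Hoeffding's inequality, (i) fails with probability at most $2n^2e^{-4\ell}\le\alpha/32$, and (ii) fails with probability at most $2ne^{-2\ell}\le\alpha/32$.

For (iii), condition on the first half of the sample. This fixes the families $\Tt_k(\Ii^\star)$. For a fixed test, $v_i$ depends only on the samples before $i$. So $Y_i=(y_i-x_i^\top\beta^\star)z_i$ satisfies $\EE_{i-1}Y_i=\lambda Z^{\star\top}v_i$, and $|Y_i|\le2R|z_i|\le12R^2$. By Lemma~\ref{lem:mart} with $\eta=1/(32R^2)$ and $L=3k\ell$, inequality \eqref{eq:pass} fails with probability at most $2e^{-3k\ell}$. Hence (iii) fails with probability at most $\sum_{k\ge1}2e^{2k\ell}e^{-3k\ell}\le\alpha/3$.
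\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assumption on $t$ says that $21s\le\lambda\delta$. In particular $s\le R$, and $Z^\star$ satisfies (C.2). We work on the event of Lemma~\ref{lem:truth}, on which $(\beta^\star,Z^\star)$ is admissible. The rest of the proof is deterministic.

Let $(\beta,Z)$ and $(\beta',Z')$ be any two admissible pairs, and define $d,h,A,J$ as in Lemma~\ref{lem:compare}. It is enough to show that $J=\emptyset$ and $\norm{h}_\infty\le3s/2$. Suppose that $J\ne\emptyset$. By (C.2) and $2\lambda\ge21s$,
\begin{equation}\label{eq:hJ}
h_j=0\quad(j\in A),\qquad |h_j|\ge21s\quad(j\in J).
\end{equation}
Let $\sigma_j=\sign(h_j)$ for $j\in J$.

\paragraph{Step 1: a greedy search for a description of $A$}
Start from $u=0$ and repeatedly make either of the following moves.
\begin{enumerate}[label=(\alph*)]
\item If $j\in A$ and $|(\Sigma'u)_j|>s$, replace $u$ by $u-s\,\sign((\Sigma'u)_j)\,e_j$.
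\item If $j\in J$ and $\sigma_j(\Sigma'u)_j\le s$, replace $u$ by $u+s\sigma_je_j$.
\end{enumerate}
Stop when no move is available, or after $K=\lceil R/s\rceil$ moves. Let $k_1$ be the number of moves made, and $m$ the number of type (b). We have $k_1\ge1$, because (b) is available at $u=0$.

Consider $\phi(u)=\frac12\norm{u}_{\Sigma'}^2-2s\sum_{j\in J}\sigma_ju_j$. Since $\Sigma'_{jj}\le1$, a move of type (a) changes $\phi$ by at most $-s^2+s^2/2$, and a move of type (b) by at most $s^2+s^2/2-2s^2$. Both bounds equal $-s^2/2$. So the final vector $u\in\Ll_{k_1}$ satisfies
\[
\norm{u}_{\Sigma'}^2+k_1s^2\le4ms^2 .
\]
This gives $m\ge k_1/4$ and $\norm{u}_{\Sigma'}^2\le3k_1s^2$. By \eqref{eq:hJ}, $h^\top u\ge21ms^2$. By Lemma~\ref{lem:truth}(i) and $\norm{u}_1\le k_1s\le2R$, replacing $\Sigma'$ by $\Sigma$ adds at most $k_1s^2/2$ to the squared norm of $u$. Hence
\begin{equation}\label{eq:u}
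h^\top u>5k_1s^2,\qquad\norm{u}_\Sigma^2\le4k_1s^2 .
\end{equation}

\paragraph{Step 2: the search succeeds}
If $k_1=K$, then $R\le k_1s$, and \eqref{eq:coarse} gives $h^\top u\le\frac12k_1s^2+2k_1s^2$. This contradicts \eqref{eq:u}. So $k_1<R/s$ and no move is available at $u$. This means that $|(\Sigma'u)_j|\le s$ on $A$ and $|(\Sigma'u)_j|>s$ on $J$. Both $\Ii(Z)$ and $\Ii(Z')$ contain $A$ and are contained in $A\cup J$. Therefore
\begin{equation}\label{eq:decode}
A=\{j\in\Ii(Z):|(\Sigma'u)_j|\le s\}=\{j\in\Ii(Z'):|(\Sigma'u)_j|\le s\}.
\end{equation}

\paragraph{Step 3: rounding $d_J$}
Let $k_0=\lceil\norm{d_J}_1/s\rceil\le3R/s$. We claim that some $a_0\in\Ll_{k_0}$ satisfies
\begin{equation}\label{eq:a0}
h^\top a_0\ge21k_0s^2,\qquad\norm{d_J-a_0}_\Sigma^2\le2k_0s^2 .
\end{equation}
If $d_J=0$, take $a_0=0$. Otherwise let $a_0$ be a sum of $k_0$ independent vectors, each equal to $s\sigma_je_j$ with probability $|d_j|/\norm{d_J}_1$ for $j\in J$. The first inequality always holds, by \eqref{eq:hJ}. Since $d_jh_j\ge0$, we have $\EE a_0=(k_0s/\norm{d_J}_1)\,d_J$, which is within $s$ of $d_J$ in $\ell_1$-norm. Adding the squared bias and the variance gives $\EE\norm{d_J-a_0}_\Sigma^2\le s^2+k_0s^2$. So some realization satisfies \eqref{eq:a0}.

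\paragraph{Step 4: a test that one of the pairs must fail}
Put $a=a_0+u$ and $k=k_0+k_1\le4R/s$. Then $a,u\in\Ll_k$. By \eqref{eq:decode}, the test $(A,a)$ belongs to both $\Tt_k(\Ii(Z))$ and $\Tt_k(\Ii(Z'))$, so both pairs pass it at level $k$. Lemma~\ref{lem:compare}, together with \eqref{eq:u} and \eqref{eq:a0}, gives
\[
5ks^2<h^\top a\le\norm{d_J-a_0}_\Sigma^2+\norm{u}_\Sigma^2+ks^2\le5ks^2 .
\]
This contradiction shows that $J=\emptyset$.

\paragraph{Step 5: the certificate}
Now $A=\Ii(Z)=\Ii(Z')$ and $d_J=0$. Taking $u=0$ in \eqref{eq:family} shows that $(A,\pm se_j)\in\Tt_1(A)$ for every $j$. Lemma~\ref{lem:compare} then gives $s|h_j|\le s^2/2+s^2$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stream}]
Theorem~\ref{thm:main} applies to run $i$ as soon as $2^i\ge(336R/(\lambda\delta))^2\log(16ni^2/\alpha)$. The most recent run after $T$ samples has $T/4<2^i\le T/2$. For large enough $C$, it therefore meets this condition whenever $T$ is as stated. The failure probabilities $\alpha/(2i^2)$ sum to less than $\alpha$. The two claims follow from the union bound and the Borel--Cantelli lemma.
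\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slr}]
On $[-R,R]$ we have $|f_y'|\le1$, $|f_y'''|\le1$ and $\mu\le f_y''\le1$, where $\mu=e^{-R}/4$. All constants below depend only on $R$ and $\nu$.

\paragraph{An anchor point}
Let $\tilde\beta$ minimize the regularized empirical loss of the first half of the sample over $\norm{\beta}_1\le R$. By symmetrization, the contraction principle \citep{ledoux1991} and the bounded differences inequality, the empirical loss is within $O(\sqrt{\ell/t})$ of $F$ on this ball, with probability at least $1-e^{-\ell}$. On this event,
\[
\tfrac\mu2\,\EE_x\big(x^\top(\tilde\beta-\beta^\star)\big)^2\le P_\lambda(\tilde\beta)-P_\lambda(\beta^\star)=O(\sqrt{\ell/t}),
\]
and (H.3) gives $\EE_x(x^\top(\tilde\beta-\beta^\star))^4=O(\ell/t)$. Apply the Chernoff bound for variables in $[0,16R^4]$ to the second half. For a constant $C_0$, with total probability at least $1-2e^{-\ell}\ge1-\alpha/4$, the vector $\beta=\beta^\star$ satisfies
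\begin{equation}\label{C4}\tag{C.4}
\sum_{i=1}^t\big(x_i^\top(\beta-\tilde\beta)\big)^4\le C_0\ell .
\end{equation}

\paragraph{The modified procedure}
Let $\omega_i=f_{y_i}''(x_i^\top\tilde\beta)\in[\mu,1]$. We change Algorithm~\ref{algo} as follows.
\begin{itemize}
\item Replace $y_i-x_i^\top\beta$ by $-f_{y_i}'(x_i^\top\beta)$ everywhere.
\item In \eqref{eq:hedge}, replace $z_r$ by $\mu\omega_rz_r$.
\item Replace the right-hand side of \eqref{eq:pass} by $\mu V_{A,a}/8+96R^2k\ell/\mu$.
\item Require \eqref{C4}, and replace $21$ in (C.2) by $21C_1$, with $C_1$ as in \eqref{eq:compare2} below.
\end{itemize}
Lemma~\ref{lem:truth} holds with the same proof, using $\eta=\mu/(32R^2)$. For two pairs satisfying \eqref{C1}, the mean value theorem gives $\norm{\bar\Sigma d+h}_\infty\le s/2$ for some matrix $0\preceq\bar\Sigma\preceq\Sigma$. The proof of Lemma~\ref{lem:coarse}, applied to $\bar\Sigma$, then gives \eqref{eq:coarse}.

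\paragraph{Comparison}
Consider two pairs that satisfy \eqref{C1} and \eqref{C4} and pass the test $(A,a)$ at level $k$. Taylor expansion at $x_i^\top\tilde\beta$ and \eqref{C4} give
\[
f_{y_i}'(x_i^\top\beta)-f_{y_i}'(x_i^\top\beta')=\omega_ix_i^\top d+r_i,\qquad\sum_ir_i^2\le C_0\ell .
\]
In place of \eqref{eq:diff} we have
\[
\sum_iz_i(\omega_ix_i^\top d+r_i)+t\,h^\top a\le\tfrac\mu4V+192R^2k\ell/\mu .
\]
Lemma~\ref{lem:hedge} with $c_i(w)=\omega_iz_ix_i^\top w$ and $\eta=\mu/(16R^2)$ shows that the first sum is at least
\begin{multline*}
\tfrac{3\mu}4V+\sum_iz_i\big(\omega_ix_i^\top(d_J-a)+r_i\big)-16R^2\ell/\mu\\
\ge\ \tfrac\mu4V-\big(t\norm{d_J-a}_\Sigma^2+C_0\ell+16R^2\ell\big)/\mu .
\end{multline*}
Hence, for a constant $C_1\ge1$,
\begin{equation}\label{eq:compare2}
h^\top a\le C_1\big(\tfrac12\norm{d_J-a}_\Sigma^2+ks^2\big).
\end{equation}

Now suppose that $21C_1s\le\lambda\delta$ and repeat the proof of Theorem~\ref{thm:main}. The lower bounds on $|h_j|$, $h^\top u$ and $h^\top a_0$ in \eqref{eq:hJ}, \eqref{eq:u} and \eqref{eq:a0} each gain a factor $C_1$, which matches the factor in \eqref{eq:compare2}. We obtain $J=\emptyset$ and $\norm{h}_\infty\le3C_1s/2$.
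\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Under $\Lambda_i$, for $1\le i\le n$, let $y$ be a uniform sign and let $x_j=yb_j$. The signs $b_j$ are independent of each other and of $y$, with mean $\lambda(1+\delta)$ for $j=i$ and $\lambda(1-\delta)$ otherwise. At $\beta=\lambda\delta e_i$, the vector $-\nabla F(\beta)/\lambda$ has $i$th entry $1$, and its other entries equal $(1-\delta)(1-\lambda^2\delta(1+\delta))\in[0,1-\delta]$. So $\beta$ is a minimizer, $\Ii^\star=\{i\}$, and the margin is at least $\delta$.

Two of these distributions differ in the laws of two of the $b_j$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence in each of the two gives $\mathrm{KL}(\Lambda_i,\Lambda_{i'})\le10\lambda^2\delta^2$. Fano's inequality gives
\[
10T\lambda^2\delta^2\ge(1-\alpha)\log n-\log2\ge\tfrac13\log n .
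\]
The Bretagnolle--Huber inequality gives $10T\lambda^2\delta^2\ge\log\frac1{4\alpha}\ge\frac13\log\frac1\alpha$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Suppose that such an algorithm exists, and take $\gamma=\rho/2$ in Conjecture~\ref{conj}. Let $W\in\RR^{M\times N}$ be the matrix of samples. We run the construction below for each column index $j_0$. Steps 1--4 analyze it in the spiked case, for a fixed $j_0\in\supp(v)$. After replacing $v$ by $-v$ if necessary, $v_{j_0}=-k^{-1/2}$. Here ``with high probability'' means with probability $1-o(1)$.

\paragraph{Step 1: a noisy regression}
As in \citet{bresler2018}, \citet{kelner2024} and \citet{buhai2024}, we regress one column on the others. Let $U$ be $W$ without the column $W_{j_0}$. Let $\sigma\in\{0,\pm1\}^{N-1}$ be $\sqrt k\,v$ without entry $j_0$, and let $S=\supp(\sigma)$. Put $c=(1-\tau)/k$ and $\tau_1=\tau+c\in[\tau,2\tau]$. The rows of $U$ have covariance $\Gamma=\Id-c\sigma\sigma^\top$, and $\Gamma\sigma=\tau_1\sigma$. Gaussian conditioning gives
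\[
W_{j_0}=(c/\tau_1)U\sigma+\sqrt{\tau/\tau_1}\,g,\qquad g\sim\Nn(0,\Id_M)\text{ independent of }U .
\]
Let $\theta=1/(4N)$, $b=\sqrt{10/\tau_1}$ and $B=bU/\sqrt M$. A known multiple of $W_{j_0}$ equals
\begin{equation}\label{eq:Y}
Y=\theta B\sigma+\varepsilon g,\qquad\text{where }\ \varepsilon=\frac\theta c\sqrt{\frac{10\tau}{M}}\ \text{ and }\ \varepsilon^{-2}=\Theta(k^{5-3\gamma}).
\end{equation}

\paragraph{Step 2: two auxiliary vectors}
Let $G=B_S^\top B_S+2\,\Id$. Its mean $\bar G$ has eigenvalue $12$ along $\sigma_S$, and $b^2+2$ on the orthogonal complement. Hence $\bar G^{-1}\sigma_S=\sigma_S/12$ and $(\bar G^{-1})_{jj}\le b^{-2}+1/(k-1)=O(\tau)$. With high probability, $\norm{B}\le k$ and $\norm{\bar G^{-1/2}G\bar G^{-1/2}-\Id}=O(\sqrt{k/M})$. The vector $\xi=G^{-1}\sigma_S$ then satisfies $\norm{\bar G^{1/2}(\xi-\sigma_S/12)}_2=O(k/\sqrt M)$, and so
\[
\norm{\xi-\sigma_S/12}_\infty=O\big(k\sqrt{\tau/M}\big)=O\big(k^{(3\gamma-1)/2}\big)=o(1).
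\]
Define $m\in\RR^{N-1}$ by $m_S=\theta(\sigma_S-3\xi)$ and $m_j=0$ for $j\notin S$. Let $H=(\Id+B^\top B)^{-1}$ and
\[
\psi=\theta B^\top B\sigma-H^{-1}m=3\theta B^\top B_S\,\xi-m .
\]
We claim that, with high probability,
\begin{equation}\label{eq:mpsi}
\sigma_jm_j\in[\theta/2,\theta]\ \text{ and }\ \psi_j=\sigma_j(\theta+|m_j|)\quad(j\in S),\qquad
|\psi_j|\le\theta/2\quad(j\notin S).
\end{equation}
The first statement follows from the estimate on $\xi$. The second follows from $\psi_S=3\theta(G-2\,\Id)\xi-m_S=\theta\sigma_S+m_S$. For $j\notin S$, the column $B_j$ is independent of $B_S$, and $\norm{B_S\xi}_2^2\le\xi^\top G\xi=\sigma_S^\top\xi\le k$. So, given $B_S$, the entry $\psi_j$ is a centred Gaussian with variance $O(\theta^2k/(\tau M))=O(\theta^2k^{-\gamma})$. A union bound gives the third statement.

From now on we condition on a matrix $U$ for which \eqref{eq:mpsi} and $\norm{B}\le k$ hold.

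\paragraph{Step 3: a LASSO problem whose active set reveals $\sigma$}
Let $x_0,\zeta\sim\Nn(0,1)$, $p\sim\Nn(0,\Id_{N-1})$ and $q\sim\Nn(0,H)$ be independent. Take the $n=2N-1$ features $x_0$ and $x_j^\pm=x_0+p_j\pm q_j$, and the label
\begin{equation}\label{eq:label}
y=2x_0+\theta\sum_jp_j+\theta(Bq)^\top B\sigma+\zeta .
\end{equation}
Consider the coefficients $\beta_j^\pm=(\theta+|m_j|\pm\psi_j)/2$ and $\beta_0=1-\sum_j(\theta+|m_j|)\ge1/2$. Their residual is
\[
y-x^\top\beta=x_0-\sum_j|m_j|p_j+q^\top H^{-1}m+\zeta .
\]
Its covariance with $x_0$ is $1$, and its covariance with $x_j^\pm$ is $1-|m_j|\pm m_j$. By \eqref{eq:mpsi}, the features $x_j^{-\sigma_j}$ with $j\in S$ have coefficient $0$ and covariance in $[1-2\theta,1-\theta]$. Every other feature has coefficient at least $\theta/4$ and covariance $1$. So $\beta$ solves the LASSO with parameter $1$, and its inactive features determine $\sigma$.

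To obtain (H.1), let $L=\log k$. Map $(x,y)$ to $(x,y)/L$ if all its coordinates lie in $[-L,L]$, and to $0$ otherwise. Let $\Lambda$ be the resulting distribution, and take $\lambda=L^{-2}$. Since $H\preceq\Id$, $BHB^\top\preceq\Id$ and $\theta\norm{B\sigma}_2\le1$, all coordinates of the Gaussian pair have bounded variance. So, apart from the factor $L^{-2}$, the map changes each second moment by $k^{-\omega(1)}$.

The Gaussian features have a covariance matrix with smallest eigenvalue at least $k^{-O(1)}$, because $\norm{B}\le k$. If we solve the optimality equations for $\Lambda$ on the same active set, the coefficients and the certificate therefore change by $k^{-\omega(1)}$. So $\Lambda$ has the same active set, and its margin is at least $\delta_0=\theta/2$.

\paragraph{Step 4: sampling without knowing $\sigma$}
Let $T=\lfloor1/(9\varepsilon^2)\rfloor$, which exceeds $M$ for large $k$. Draw $T$ independent copies of $(x_0,p,q)$; this requires only $B$. Let $Q\in\RR^{T\times M}$ have the vectors $Bq$ as its rows. Their covariance is at most $\Id$, so $\norm{Q}\le3\sqrt T\le1/\varepsilon$ with high probability. If this fails, skip the index $j_0$. Otherwise draw $\zeta'\sim\Nn(0,\Id_T-\varepsilon^2QQ^\top)$. By \eqref{eq:Y},
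\[
QY+\zeta'=\theta QB\sigma+(\varepsilon Qg+\zeta').
\]
Given $U$ and the features, the last bracket has law $\Nn(0,\Id_T)$. So the entries of $QY+\zeta'$ supply the last two terms of \eqref{eq:label}. After the truncation of Step 3, we have a sample within total variation distance $o(1)$ of $\Lambda^{\otimes T}$.

\paragraph{Step 5: the test}
Since $\delta_0=1/(8k^2)$, the identification algorithm needs $k^{5-2\rho+o(1)}$ samples. We have $T=\Theta(k^{5-3\rho/2})$. So we can run the algorithm on $\lceil\log k\rceil$ disjoint blocks and take its most frequent output. By Steps 3 and 4, the vector $\hat\sigma$ read from this output equals $\sigma$ with high probability.

Declare that there is a spike if, for some $j_0$, the output encodes a vector $\hat\sigma\in\{0,\pm1\}^{N-1}$ with $k-1$ non-zero entries and $\norm{U\hat\sigma}_2^2\le M(k-1)/2$. In the spiked case this happens with high probability, because $\norm{U\sigma}_2^2$ has law $\tau_1(k-1)\chi^2_M$ and $\tau_1\to0$. Without a spike, each fixed pair $(j_0,\hat\sigma)$ satisfies the inequality with probability at most $e^{-M/16}$. There are at most $N(2N)^k$ such pairs, so a spike is declared with probability $o(1)$. The test runs in polynomial time, which contradicts Conjecture~\ref{conj}.
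\end{proof}

\end{document}
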